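# Analysis of Transversality and Escape Time of the Projected Gradient Descent on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how the projected gradient descent (PGD) on the Stiefel manifold passes the saddles of the block eigenvalue problem. The gradient flow of this problem is explicitly solvable, but the PGD does not preserve the Schubert varieties behind that solution. We show that the PGD has an exact structure of its own: for every step size $\alpha\le1/L$, where $L$ is the width of the spectrum, the cones of negative curvature are invariant and expanding under the adjoint of its differential. We deduce that for $\alpha<1/L$ all stable and unstable manifolds meet transversally. We then prove that from a random initialization, the PGD finds the lowest $k$-dimensional eigenspace of any symmetric $n\times n$ matrix in $O\big(\kappa(\log n+k\,\mathrm{polylog}\,\kappa)\big)$ steps. Here $\kappa=1/(\alpha\delta)$, and $\delta$ is the gap after the $k$-th eigenvalue. We also find the optimal coefficient of $\log n$.

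## 1. Introduction

Computing several extreme eigenvectors at once is a basic task in electronic structure theory, principal component analysis and spectral clustering. It can be posed as the minimization of $\frac12\operatorname{tr}(Z^\top AZ)$ over orthonormal $k$-frames, and the simplest algorithm for it is the PGD with a fixed step size. The landscape has no spurious local minimum. However, when the spectrum is simple it has $\binom nk$ critical subspaces, and an orbit may linger near many of them in turn.

Hou, Li and Zhang [10] use this eigensolver as an application of their asymptotic theory of saddle escape, and they observe fast convergence on a clustered spectrum. In an appendix, they propose to organize the passage from one saddle set to the next through Morse–Smale transversality. They note that this theory concerns flows, and that transversality might be lost under discretization. Putting the two parts of their paper together, we ask: *is the Stiefel eigensolver itself a Morse–Smale system at the usual step sizes, and does this limit the time that it spends among its saddles?*

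For the gradient flow and for subspace iteration the answer is classical. Both are induced by linear maps of $\mathbb R^n$, and their stable manifolds are Schubert cells [14]. The PGD with $k\ge2$ loses this structure (Remark 2.2). Sharp global rates are known for $k=1$ [17]. For $k\ge2$, the estimates for Ritz values [12][19] require the iterate to have passed the relevant saddles. The rates of Alimisis and Vandereycken [2], like the recent gradient dominance bound in [15], depend on the largest angle to the solution. That angle is nearly $\pi/2$ at a random start. General avoidance theorems [11] give no rate, and on other functions a chain of saddles can delay gradient descent exponentially long [6]. To our knowledge, no global bound polynomial in $k$, $\kappa$ and $\log n$ was known at the step size $1/L$.

Our first contribution is that transversality holds for every symmetric matrix and every $\alpha<1/L$. Our second contribution is a bound on the escape time. With probability $1-p$, the PGD has passed all saddles after

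$$
\frac{(1+\varepsilon)\log(\sqrt n/p)+k\cdot\mathrm{poly}(\varepsilon^{-1}\log 2\kappa)}{\log(1+\alpha\delta)}
$$

steps. The first term is optimal up to the factor $1+\varepsilon$. No other eigenvalue gap enters, so the bound is insensitive to clusters. We also give a version with no gap assumption.

The argument compares two estimates. If negative curvature is still present at time $t$, then the differential of the $t$-step map is exponentially large. On the other hand, the PGD stretches curves only subexponentially, uniformly in $n$. Large differentials are therefore rare.

The first estimate belongs to the tradition of invariant cones [16], logarithmic convexity [1] and automatic transversality [3][8]. The second adapts Yomdin's reparametrization method [18], which Burguet [4] used to control Lyapunov exponents at typical points. To obtain polynomial constants, we combine it with the smallness of high time differences on slow orbits, an idea familiar from the computation of slow manifolds [7].

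Another line of work speeds up the escape by adding noise [5]. In this paper the initialization is the only source of randomness.

Section 2 establishes the invariant cones and transversality. Section 3 bounds the stretching of curves. Section 4 derives the escape time, and Section 5 discusses what remains open.

## 2. The projected gradient descent (PGD) and transversality of its saddle sets

### 2.1. Projected gradient descent on column spaces

Let $A\in\mathbb R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $e_1,\dots,e_n$. Fix $1\le k<n$, and put $L=\lambda_n-\lambda_1>0$ and $\delta=\lambda_{k+1}-\lambda_k$. The PGD for $f(Z)=\frac12\operatorname{tr}(Z^\top AZ)$ on $\{Z\in\mathbb R^{n\times k}:Z^\top Z=I\}$ is

$$
Z_{t+1}=\operatorname{qf}\big(Z_t-\alpha(I-Z_tZ_t^\top)AZ_t\big),\qquad 0<\alpha\le 1/L, \tag{2.1}
$$

where $\operatorname{qf}$ is the orthonormal factor of the QR decomposition. We write $\|\cdot\|$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants.

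The iteration induces a map $\varphi$ on the Grassmannian $\mathcal G$ of projectors $P=ZZ^\top$. Set $B=\alpha(\lambda_nI-A)$, so that $0\preceq B\preceq\alpha LI\preceq I$. With respect to $\operatorname{ran}P\oplus\ker P$, write

$$
B=\begin{pmatrix}\Theta&R^\top\\ R&\Xi\end{pmatrix},\qquad Y=\begin{pmatrix}I\\R\end{pmatrix},\qquad W=\begin{pmatrix}-R^\top\\ I\end{pmatrix}.
$$

Then $\|R\|_{\rm op}\le\frac12$. The range and kernel of $\varphi(P)$ are the ranges of $Y$ and $W$. Equivalently,

$$
\varphi(P)=(I+\Omega)P(I+\Omega)^{-1},\qquad\Omega=BP-PB. \tag{2.2}
$$

We represent a tangent vector at $P$ by a matrix $X=(I-P)XP$, identified with its lower left block, and use the Frobenius inner product. The operator

$$
H_PX=\Xi X-X\Theta
$$

equals $-\alpha\operatorname{Hess}f$. Its spectrum lies in $[-1,1]$, and its quadratic form is $\langle X,BX-XB\rangle$. We denote its largest eigenvalue by

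$$
h(P)=\lambda_{\max}(\Xi)-\lambda_{\min}(\Theta).
$$

The *chart at $P$* assigns to $X$ the range of $\binom IX$. Projecting $B\binom IX$ onto the range of $\binom{-X^\top}{I}$, we find that one step sends this subspace to the range of

$$
\begin{pmatrix}I-X^\top\tilde F\\ X+\tilde F\end{pmatrix},\qquad \tilde F=(I+XX^\top)^{-1}F,\quad F=R+H_PX-XR^\top X. \tag{2.3}
$$

Finally, let $P_*$ project onto $\operatorname{span}(e_1,\dots,e_k)$, and put

$$
\mathcal E(P)=\operatorname{tr}B(P_*-P)=2\alpha(f-\min f),\qquad d(P)=\|P-P_*\|/\sqrt2 .
$$

Both $\mathcal E$ and $d^2$ are at most $k$. The next lemma collects elementary facts. Its first item is a case of the known monotonicity of Ritz values [12].

**Lemma 2.1.**

1. Along an orbit, the ordered eigenvalues of $\Theta$ do not decrease, and those of $\Xi$ do not increase. In particular, $h$ does not increase.
2. $\mathcal E(\varphi(P))\le\mathcal E(P)-\frac45\|R\|^2$ and $\|\varphi(P)-P\|\le\sqrt2\|R\|$.
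3. $\alpha\delta\,d^2\le\mathcal E\le2\|R\|d+hd^2$.
4. If $h(P)\le\gamma$ with $\gamma>0$, then $\mathcal E(\varphi^t(P))\le\max(2k\gamma,20k/t)$.

*Proof.* (1) For $\theta\in[0,1]$,

$$
Y^\top(B-\theta I)Y=\Theta-\theta I+R^\top\big(\Xi+(2-\theta)I\big)R\succeq\Theta-\theta I+R^\top R .
$$

The min–max principle gives the claim for $\Theta$. The kernel evolves by the same rule with $I-B$ in place of $B$, which gives the claim for $\Xi$.

(2) Let $x_i$ be an orthonormal eigenbasis of $R^\top R$, with eigenvalues $\varsigma_i^2\le\frac14$. The vectors $Yx_i$ are orthogonal. Taking $\theta=x_i^\top\Theta x_i$ above shows that the $i$-th Rayleigh quotient gains at least $\varsigma_i^2/(1+\varsigma_i^2)$. The principal angles of the step are $\arctan\varsigma_i$.

(3) In the splitting at $P$, write $P_*=\begin{pmatrix}I-E_1&N^\top\\N&E_2\end{pmatrix}$. Then $E_i\succeq0$, $\operatorname{tr}E_i=d^2$, and $\|N\|^2=\operatorname{tr}(E_2-E_2^2)\le d^2$. Hence

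$$
\mathcal E=2\langle R,N\rangle+\operatorname{tr}\Xi E_2-\operatorname{tr}\Theta E_1\le2\|R\|d+hd^2 .
$$

Exchanging $P$ and $P_*$ gives the lower bound, since $R=0$ and $h=-\alpha\delta$ at $P_*$.

(4) While $\mathcal E\ge2k\gamma$, item (3) gives $\|R\|^2\ge\mathcal E^2/(16k)$. By (2), $1/\mathcal E$ then gains at least $1/(20k)$ per step. ∎

**Remark 2.2 (Schubert varieties are not invariant).** Let $M=(e_1,\dots,e_k)^\top Z$. The usual analysis of subspace iteration rests on the invariance of $\{\det M=0\}$. Take $k=2$, and choose the frame so that $Z^\top AZ=\operatorname{diag}(\theta_1,\theta_2)$. Before normalization, (2.1) multiplies $M_{ij}$ by $1-\alpha\lambda_i+\alpha\theta_j$. If $\det M=0$, the new determinant is

$$
\alpha^2M_{11}M_{22}(\lambda_1-\lambda_2)(\theta_1-\theta_2),
$$

which is nonzero in general.

### 2.2. Invariant cones of negative curvature

**Definition 2.3 (Curvature cone).** For $\gamma\ge0$, let

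$$
\mathcal C_\gamma(P)=\{v\in T_P\mathcal G:\langle v,H_Pv\rangle\ge\gamma\|v\|^2\}.
$$

**Theorem 2.4 (Backward invariance).** Let $v^+\in\mathcal C_\gamma(\varphi(P))$ and $v=D\varphi(P)^*v^+$. Then

$$
v\in\mathcal C_\gamma(P)\qquad\text{and}\qquad\|v\|\ge(1+\gamma)\|v^+\|.
$$

Consequently, $h(\varphi^t(P))\ge\gamma$ implies $\|D\varphi^t(P)\|_{\rm op}\ge(1+\gamma)^t$.

*Proof.* Write $H=H_P$. Every tangent vector at $\varphi(P)$ has the form

$$
v^+=WuY^\top=\begin{pmatrix}-R^\top u&-R^\top uR^\top\\ u&uR^\top\end{pmatrix}.
$$

Put $q=Ru^\top R$ and $a=\|R^\top u\|^2+\|uR^\top\|^2$. Since $\langle u,q\rangle=\operatorname{tr}\big((u^\top R)^2\big)=\operatorname{tr}\big((Ru^\top)^2\big)$, we have

$$
\|v^+\|^2=\|u\|^2+a+\|q\|^2,\qquad|\langle u,q\rangle|\le a/2. \tag{2.4}
$$

The derivative of the basis (2.3) at $0$ in the direction $X$ is $\dot Y=\binom{-X^\top R}{X+HX}$, and

$$
D\varphi(P)X=(I-\varphi(P))\dot Y(Y^\top Y)^{-1}Y^\top .
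$$

Thus $\langle v^+,D\varphi(P)X\rangle=\langle u,W^\top\dot Y\rangle=\langle u,X+HX+RX^\top R\rangle$, that is,

$$
v=u+Hu+q. \tag{2.5}
$$

We now evaluate $\langle v^+,Bv^+-v^+B\rangle$. Split $B=B_d+B_o$ into its diagonal and off-diagonal blocks. Since $W^\top B_oW=-2RR^\top$ and $Y^\top B_oY=2R^\top R$, the contribution of $B_o$ is exactly $-2a-4\|q\|^2$. The commutator with $B_d$ preserves each of the four blocks of $v^+$ and has norm at most one. Its contribution is therefore at most $\langle u,Hu\rangle+a+\|q\|^2$.

Set $m=1+\gamma$ and $G=H-\gamma I$. The hypothesis on $v^+$ now gives

$$
\langle u,Gu\rangle\ge ma+(m+2)\|q\|^2. \tag{2.6}
$$

Expanding $v=mu+Gu+q$, we obtain the identity

$$
\langle v,Gv\rangle=m^2\langle u,Gu\rangle-m\|q\|^2+m\|Gu\|^2+\big\langle Gu+q,(I+H)(Gu+q)\big\rangle .
$$

The right side is nonnegative by (2.6) and $I+H\succeq0$. Hence $v\in\mathcal C_\gamma(P)$. Also, by (2.4) and (2.6),

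$$
\langle u,v\rangle=m\|u\|^2+\langle u,Gu\rangle+\langle u,q\rangle\ge\frac m2\big(\|u\|^2+\|v^+\|^2\big)\ge m\|u\|\|v^+\| .
$$

This gives the expansion. The last claim follows by pulling back a top eigenvector of $H$ from time $t$ to time $0$. ∎

### 2.3. Transversality of the critical submanifolds

The critical points of $f$ on $\mathcal G$ are the invariant subspaces of $A$. They form finitely many compact submanifolds $\mathcal N$, each a product of Grassmannians of eigenspaces. At $P\in\mathcal N$ we have $T_P\mathcal N=\ker H_P$ and $D\varphi=I+H_P$. As usual, $W^s$ and $W^u$ denote stable and unstable manifolds.

**Theorem 2.5 (The PGD satisfies the Morse–Smale condition).** Let $0<\alpha<1/L$.

1. The map $\varphi$ is a diffeomorphism. For every critical point $Q$ and every critical submanifold $\mathcal N$, the manifolds $W^u(Q)$ and $W^s(\mathcal N)$ are transverse.
2. Suppose that the spectrum is simple. For $\mathbf i=(i_1<\dots<i_k)$, let $P_{\mathbf i}$ project onto $\operatorname{span}(e_{i_1},\dots,e_{i_k})$. Then $W^u(P_{\mathbf i})$ meets $W^s(P_{\mathbf j})$ if and only if $j_l\le i_l$ for all $l$. In particular, distinct saddles of equal index are never connected.

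We use two classical results. The first is the stable manifold theorem [9, Theorem 4.1], for compact manifolds of fixed points with no normal eigenvalue of modulus one. It shows that $W^s(\mathcal N)$ and $W^u(Q)$ are immersed submanifolds. An orbit in $W^s(\mathcal N)$ converges to some $P\in\mathcal N$, and the tangent spaces along it converge to the sum of $T_P\mathcal N$ and the contracting space at $P$. Along a backward orbit in $W^u(Q)$, the tangent spaces converge to the expanding space at $Q$. The second result is that for a Morse–Smale diffeomorphism, the relation $W^u(P)\cap W^s(Q)\ne\emptyset$ is transitive [13].

*Proof of Theorem 2.5.* (1) The matrices $B$ and $\alpha LI-B$ dominate their own squares. Hence $RR^\top\preceq\Xi$ and $R^\top R\preceq\alpha LI-\Theta$. In the notation of the previous proof, $\langle u,Hu\rangle\ge a-\alpha L\|u\|^2$ for every $u$. By (2.4) and (2.5),

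$$
\langle u,v\rangle\ge(1-\alpha L)\|u\|^2.
$$

So $\varphi$ is a local diffeomorphism of a compact connected manifold, and hence a covering. It is homotopic to the identity, so it has one sheet.

Suppose that $v_0\ne0$ is normal to both manifolds at a common point $P_0$. Let $P_t=\varphi^t(P_0)$ for $t\in\mathbb Z$, and define $v_t$ by $v_t=D\varphi(P_t)^*v_{t+1}$. Each $v_t$ is nonzero and normal to both manifolds.

As $t\to+\infty$, the normal space of $W^s(\mathcal N)$ tends to the positive spectral subspace of $H$ at the limit point. Hence there is $\gamma>0$ with $v_t\in\mathcal C_\gamma(P_t)$ for large $t$. By Theorem 2.4 this holds for all $t$. But as $t\to-\infty$, the normal space of $W^u(Q)$ tends to the nonpositive spectral subspace of $H_Q$. This is a contradiction.

(2) Necessity follows from Lemma 2.1(1). By part (1) and strict descent, $\varphi$ is a Morse–Smale diffeomorphism. The order in question is generated by replacing an index $i$ with an unused index $i-1$, so by transitivity it suffices to treat such a move.

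Keep the other $k-1$ eigenvectors fixed, and take $\cos\vartheta\,e_i+\sin\vartheta\,e_{i-1}$ as the last vector. This arc is invariant, and $\varphi$ acts on it by

$$
\vartheta\mapsto\vartheta+\arctan\big(\alpha(\lambda_i-\lambda_{i-1})\sin\vartheta\cos\vartheta\big).
$$

Its interior orbits run from $0$ to $\pi/2$. Finally, the index of $P_{\mathbf i}$ is $\sum_l(i_l-l)$, which strictly decreases along every nontrivial connection. ∎

At $\alpha=1/L$ the differential at $P_*$ is singular, so $\varphi$ ceases to be a diffeomorphism. The rest of the paper includes this endpoint.

## 3. Exploring the stretching of curves

Theorem 2.4 shows that a late escape forces a large differential. To prove that this is unlikely, we bound the length of the image of a curve, with constants independent of $n$.

### 3.1. Holomorphic setting

Let $\mathcal G_{\mathbb C}=\{P\in\mathbb C^{n\times n}:P=P^\top=P^2,\ \operatorname{tr}P=k\}$. Formulas (2.2) and (2.3) extend $\varphi$ holomorphically near $\mathcal G$. The chart at a real point is

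$$
X\mapsto\tbinom IX(I+X^\top X)^{-1}(I\ \ X^\top),
$$

with inverse $Q\mapsto Q_{21}Q_{11}^{-1}$. It is $C$-bi-Lipschitz on a complex ball of radius $c$.

Fix a real analytic curve $\sigma$ in $\mathcal G$, and put $\sigma_t=\varphi^t\circ\sigma$. For an interval $\mathcal I$, let $\mathbb D_{\mathcal I}$ be the complex disc with the same center and radius $|\mathcal I|$.

**Definition 3.1 (Regular interval).** An interval $\mathcal I$ is *$t$-regular* if each $\sigma_j$ with $0\le j\le t$ extends holomorphically to $\mathbb D_{\mathcal I}$, with image of diameter at most $1$.

Subintervals of a $t$-regular interval are $t$-regular. By Cauchy's estimate, $\sigma_t|_{\mathcal I}$ has length at most $4$. For the same reason, cutting $\mathcal I$ into $N\ge4$ equal pieces improves any bound on the diameters by the factor $8/N$. We call this operation *refinement*. All coverings below are understood up to finitely many points.

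**Proposition 3.2 (Subexponential stretching).** Let $0<\gamma\le1$, and let $\ell\ge2$ and $t_0\le t_1$ be integers. Let $\mathcal I$ be $t_0$-regular. Then the set

$$
E=\{s\in\mathcal I:\ h(\sigma_{t_0}(s))\le\gamma,\ \ \mathcal E(\sigma_{t_0}(s))\le20k\gamma\}
$$

can be covered by $t_1$-regular subintervals, whose number is at most

$$
\exp\Big(C\,\frac{\log\ell}{\ell}\,\gamma(t_1-t_0)+Ck\ell^{12}\Big).
$$

The proof needs three lemmas.

### 3.2. Local estimates

We call $\sum_t\|R(P_t)\|$, summed over the steps of a time interval, the *length* of the orbit on that interval.

**Lemma 3.3.** Let $P\in\mathcal G$ and $0<\gamma\le1$, with $h(P)\le\gamma$.

1. Suppose that $j\le2/\gamma$, $\ j\|R(P)\|\le\mu$ and $r+\mu\le c$. In the chart at $P$, the map $\varphi^j$ is holomorphic on $\|X\|\le r$, and
$$\|\varphi^j(X)-(I+H_P)^jX\|\le C(\mu+r^2).$$
2. Suppose that the orbit of $P$ has length at most $a$ on $[0,t]$, and put $K=e^{C(1+\gamma t+a)}$. For $j\le t$, the map $\varphi^j$ is holomorphic on $\{Q\in\mathcal G_{\mathbb C}:\|Q-P\|\le1/K\}$, and there
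$$\|\varphi^j(Q)-\varphi^j(P)\|\le K\|Q-P\|.$$

*Proof.* (1) By (2.3), one step in the chart is $X'=X+F(I-X^\top\tilde F)^{-1}$. For $\|X\|,\|R\|\le c$ this gives

$$
\|X'-(I+H)X\|\le C\big(\|R\|+\|X\|\|HX\|^2\big). \tag{3.1}
$$

On the spectrum of $H$, which lies in $[-1,\gamma]$, we have $(1+x)^2+x^2\le(1+2\gamma)^2$. Hence, for $X\ne0$,

$$
\|(I+H)X\|\le(1+2\gamma)\|X\|-\frac{\|HX\|^2}{6\|X\|}.
$$

For $\|X\|\le c$ it follows that $\|X'\|\le(1+2\gamma)\|X\|-\|HX\|^2+C\|R\|$. By induction, the iterates satisfy

$$
\|X_i\|+\sum_{l<i}\|HX_l\|^2\le C(r+\mu)\qquad(i\le j).
$$

Now sum the errors (3.1), using $\|(I+H)^i\|_{\rm op}\le e^2$.

(2) Cut $[0,t]$ greedily into at most $C(1+\gamma t+a)$ pieces of two kinds: single steps, and pieces with at most $2/\gamma$ steps and length at most a small constant $c'$. We claim that on each piece, the iterates of $\varphi$ are holomorphic and $C$-Lipschitz on a ball of radius $c$ about the starting point.

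For a single step, this follows from (2.2), because $\Omega$ is skew at real points. For a piece of the second kind, apply (1) with $\mu=c'$, in the chart at the point of the piece where $\|R\|$ is smallest. That point has $h\le\gamma$ and lies within $\sqrt2c'$ of the starting point. Cauchy's estimate gives the Lipschitz bound. Composing the pieces proves (2). ∎

The next lemma is the one-dimensional step in Yomdin's method.

**Lemma 3.4.** Let $g$ be a holomorphic map from $\mathbb D_{\mathcal I}$ to a finite dimensional Hilbert space, with $\|g\|\le e^Da$, where $D\ge1$ and $a>0$. Then $\{s\in\mathcal I:\|g(s)\|\le a\}$ can be covered by at most $CD^3$ subintervals, on whose discs $\|g\|\le4a$.

*Proof.* For some $1\le N\le CD$, the Taylor polynomial $g_N$ satisfies $\|g-g_N\|\le a$ on the concentric disc of radius $\frac34|\mathcal I|$. The set $\{s\in\mathcal I:\|g_N(s)\|^2\le4a^2\}$ has at most $N+1$ components. On a nondegenerate component $\mathcal J$, Markov's inequality for polynomials gives $\|g_N^{(j)}\|\le2a(2N^2/|\mathcal J|)^j$. Cut $\mathcal J$ into $8N^2$ equal pieces. On their discs, Taylor's formula gives $\|g_N\|\le2ae^{1/4}\le3a$. ∎

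The last lemma says that an orbit which stays in a small ball is extremely close to a polynomial in time. Write $\partial X_i=X_{i+1}-X_i$.

**Lemma 3.5.** Let $\ell,w\ge2$ be integers, and put $\tau=\ell(w+1)$. Let $S\succeq0$ be a Hermitian operator on a finite dimensional space. Let $G$ be holomorphic on $\|X\|\le r$, with $\|G\|\le r/(50w^2)$. Suppose that $(X_i)_{|i|\le\tau}$ satisfies

$$
X_{i+1}=SX_i+G(X_i),\qquad\|X_i\|\le r/24 .
$$

Then $\|\partial^\ell X_i\|\le r(4\ell/w)^\ell$ for $-\ell\le i\le0$.

*Proof.* First, any sequence $(U_i)_{|i|\le w}$ with $U_{i+1}=SU_i+g_i$ satisfies

$$
\|U_1-U_0\|\le\frac2w\max\|U_i\|+4w\max\|g_i\|. \tag{3.2}
$$

Indeed, on the spectral subspace where $S\le1$, solve forward from time $-w$ and use $U_1-U_0=(S-I)U_0+g_0$. On its complement, solve backward from time $w$ and use $U_1-U_0=(I-S^{-1})U_1+S^{-1}g_0$. In both cases, apply $(1-x)x^{w-1}\le1/w$ on $[0,1]$.

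Let $a_j$ and $b_j$ be the maxima of $\|\partial^jX_i\|$ and $\|\partial^j[G(X)]_i\|$ over all $i$ with $[i,i+j]\subset[-\tau+jw,\tau-jw]$. Applying (3.2) to $\partial^jX$ gives

$$
a_{j+1}\le\frac2wa_j+4wb_j. \tag{3.3}
$$

By Cauchy's estimate and polarization, the $N$-linear Taylor coefficient of $G$ has norm at most $\frac r{50w^2}(e/r)^N$. Put $z=w/4$ and $\Sigma_j=\sum_{i\le j}a_iz^i/i!$. The Leibniz rule for differences has the usual multinomial coefficients, and it only uses indices within the same range $[i,i+j]$. Therefore, if $\Sigma_j\le r/6$,

$$
\sum_{i\le j}\frac{b_iz^i}{i!}\le\frac r{50w^2}\sum_{N\ge0}\Big(\frac{e\Sigma_j}r\Big)^N\le\frac r{25w^2}.
$$

Then (3.3) yields $\Sigma_{j+1}\le\frac r{24}+\frac12\Sigma_j+\frac r{25}\le\frac r6$. By induction $\Sigma_\ell\le r/6$, so $a_\ell\le r\,\ell!\,z^{-\ell}$. ∎

### 3.3. Counting the intervals

*Proof of Proposition 3.2.* Put $b=\lceil1/\gamma\rceil$. By Lemma 3.3(1) and Cauchy's estimate, there are absolute constants $c_1>0$ and $C_1\ge1$ with the following property. If $h(P)\le\gamma$ and $b\|R(P)\|\le c_1$, then in the chart at $P$, each $\varphi^j$ with $j\le b$ is holomorphic, bounded by $C_1$ and $C_1$-Lipschitz on $\|X\|\le c_1$. Set

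$$
w=\Lambda\ell,\qquad\tau=\ell(w+1),\qquad r=c_2/w^2,\qquad\theta=(16/\Lambda)^\ell .
$$

Here $c_2$ is a small absolute constant, and $\Lambda$ is a large absolute integer chosen last.

*Step 1: labels.* Cover $[t_0,t_1]$ by $N\le\gamma(t_1-t_0)/\ell+1$ consecutive blocks of $\ell b$ steps. The *window* of the block starting at time $t$ is $[t-\tau b,t+\tau b]$. For $s\in E$, call a block *quiet* if its window starts no earlier than $t_0$, and the orbit of $\sigma(s)$ has length at most $r^2$ on the window. Give a quiet block the label $0$. Give any other block the label $\ell+\lceil a\rceil$, where $a$ is the length of the orbit on the block.

By Lemma 2.1(2), the orbit satisfies $b\sum_{t\ge t_0}\|R_t\|^2\le50k$. By Cauchy–Schwarz, each of the first $w+1$ blocks has label at most $Ck\ell$. The remaining windows have $2\tau b$ steps and overlap at most $Cw$ times. Their squared lengths therefore sum to at most $Ck\ell^3$. If such a block is not quiet, its label is at most $3\ell r^{-4}$ times the squared length of its window. Thus the labels sum to at most $Ck\ell^{12}$.

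It follows that at most $2^{N+Ck\ell^{12}}$ label sequences occur. Fix one, and let $E'\subset E$ be the set of parameters that have it. We cover $E'$ block by block, always discarding intervals that miss $E'$. Consider a block starting at time $t$, and a $t$-regular interval.

*Step 2: a block with label $a>0$.* Refine the interval into at most $e^{Ca}$ pieces, so that the diameters are at most $1/(2K)$, with $K$ from Lemma 3.3(2). That lemma, applied at a point of $E'$, shows that each remaining piece is $(t+\ell b)$-regular.

*Step 3: a quiet block.* Refine into at most $C\ell^4$ pieces, so that all diameters up to time $t$ are at most $r^2$. In a given piece, pick a parameter in $E'$. Let $P$ be the point of its orbit in the window where $\|R\|$ is smallest. Then $h(P)\le\gamma$ and $b\|R(P)\|\le r^2$.

Work in the chart at $P$. Put $\Psi=\varphi^b$, and let $X_i(s)$ be the coordinate of $\sigma_{t+ib}(s)$. The bound $\|X_i(s)\|\le Cr^2\le r/24$ holds in two cases: for $-\tau\le i\le0$ on the whole disc of the piece, and for $|i|\le\tau$ at its points in $E'$.

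By Lemma 3.3(1), $\Psi=S+G$ with $S=(I+H_P)^b\succeq0$, and $\|G\|\le Cr^2\le r/(50w^2)$ on $\|X\|\le r$. So Lemma 3.5 applies at the points of $E'$.

Let $i\mapsto\tilde X_i(s)$ be the polynomial of degree less than $\ell$ that interpolates $X_{-\ell+1}(s),\dots,X_0(s)$. It is holomorphic in $s$ on the disc. For $0\le i\le\ell$, Newton's interpolation formula and its remainder give

$$
\|\tilde X_i\|\le8^\ell r\ \text{ on the disc},\qquad\|X_i-\tilde X_i\|\le4^\ell r(4\ell/w)^\ell=r\theta\ \text{ on }E'.
$$

We apply Lemma 3.4 twice. First apply it to $(\tilde X_1,\dots,\tilde X_\ell)$ with $a=2r\sqrt\ell$. This gives at most $C\ell^3$ intervals on whose discs $\|\tilde X_i\|\le8r\sqrt\ell\le c_1/2$. On each of these discs, the vector of defects

$$
\big(\tilde X_{i+1}-\Psi(\tilde X_i)\big)_{0\le i<\ell}
$$

is holomorphic and bounded by $C\sqrt\ell$. On $E'$ its norm is at most $(1+C_1)r\theta\sqrt\ell\le\theta$. A second application, with $a=\theta$, gives at most $C\ell^3$ subintervals on whose discs the defects are at most $4\theta$.

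Since $\tilde X_0=X_0$, induction on $i$ shows that the true iterates $X_i$ are holomorphic on these discs, with

$$
\|X_i-\tilde X_i\|\le4\theta\ell C_1^\ell\le c_1/2\qquad(0\le i\le\ell).
$$

The last inequality holds for all $\ell$ once $\Lambda$ is large. By the choice of $c_1$, the intermediate iterates are also holomorphic and bounded. A final refinement into $C$ pieces makes the intervals $(t+\ell b)$-regular. So a quiet block multiplies the number of intervals by at most $\ell^C$.

Altogether, $E'$ is covered by at most $\ell^{CN}e^{Ck\ell^{12}}$ intervals that are $t_1$-regular. Summing over the label sequences completes the proof. ∎

## 4. Escape time from a random initialization

In this section $P_0$ is uniformly distributed on $\mathcal G$. This is the case when $Z_0$ is obtained by orthonormalizing a standard Gaussian matrix. For $p,\varepsilon\in(0,1)$ and $\gamma\in(0,1]$, define

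$$
T(\gamma)=\frac{(1+\varepsilon)\log(\sqrt n/p)+Ck\big(\varepsilon^{-1}\log(2/\gamma)\big)^{14}}{\log(1+\gamma)},
$$

where $C$ is a sufficiently large absolute constant.

### 4.1. Escape without a gap assumption

**Theorem 4.1 (Escape from all saddles).** Let $A$ be any symmetric matrix, and let $0<\alpha\le1/L$ and $0<\eta<L$. With probability at least $1-p$, for all $t\ge T(\alpha\eta)$,

$$
\lambda_{\min}(\operatorname{Hess}f(P_t))\ge-\eta\qquad\text{and}\qquad f(P_t)-\min f\le k\eta .
$$

*Proof.* Put $\gamma=\alpha\eta$ and $J=\lceil\log_2(1/\gamma)\rceil$. Let $\gamma_0=1$ and $T_0=0$. For $1\le j\le J$, let

$$
\gamma_j=2^{J-j}\gamma,\qquad T_j=\lceil m/\log(1+\gamma_j)\rceil,
$$

where $m\ge8$ will be chosen below. Let $\mathcal A_j$ be the set of initial points with $h(P_{T_i})\le\gamma_i$ for all $i<j$. Then $\mathcal A_1=\mathcal G$.

On $\mathcal A_j$ we also have $\mathcal E(P_{T_i})\le20k\gamma_i$ for all $i<j$. For $i\le1$, this holds because $\gamma_i\ge\frac12$. For $i\ge2$, the bounds $\frac1x\le\frac1{\log(1+x)}\le\frac1x+\frac12$ give $T_i-T_{i-1}\ge1/\gamma_i$, and Lemma 2.1(4) applies.

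Given $P_0$, choose a uniform unit tangent vector $X$, and consider the geodesic

$$
\sigma(s)=e^{s(X-X^\top)}P_0\,e^{-s(X-X^\top)} .
$$

The interval $[-c,c]$ is $0$-regular. Apply Proposition 3.2 successively on $[T_i,T_{i+1}]$ for $i<j$, noting that $\gamma_iT_{i+1}\le Cm$. We find that $\{|s|\le c:\sigma(s)\in\mathcal A_j\}$ is covered by at most

$$
K=\exp\Big(CJm\frac{\log\ell}\ell+CJk\ell^{12}\Big)
$$

intervals that are $T_j$-regular. Hence

$$
\int_{-c}^c\mathbf 1_{\mathcal A_j}(\sigma(s))\,\|\sigma_{T_j}'(s)\|\,ds\le4K .
$$

The geodesic flow preserves the uniform measure on the unit tangent bundle. Also, a linear map $D$ and a uniform unit vector $X$ in dimension at most $nk$ satisfy $\mathbb E\|DX\|\ge c\|D\|_{\rm op}/\sqrt{nk}$. Taking expectations therefore gives

$$
\mathbb E\big[\mathbf 1_{\mathcal A_j}\|D\varphi^{T_j}\|_{\rm op}\big]\le C\sqrt{nk}\,K .
$$

On $\mathcal A_j\setminus\mathcal A_{j+1}$, Theorem 2.4 gives $\|D\varphi^{T_j}\|_{\rm op}\ge(1+\gamma_j)^{T_j}\ge e^m$. Summing over $j$, we obtain

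$$
\Pr(P_0\notin\mathcal A_{J+1})\le CJ\sqrt{nk}\,Ke^{-m}.
$$

Choose $\ell=\lceil C'(J/\varepsilon)^{13/12}\rceil$ with $C'$ large. Then $\log K\le\varepsilon m/2+Ck(J/\varepsilon)^{14}$. Since $(1+\varepsilon)(1-\varepsilon/2)\ge1$, the failure probability is at most $p$ for

$$
m=(1+\varepsilon)\log(\sqrt n/p)+C''k(J/\varepsilon)^{14}.
$$

On $\mathcal A_{J+1}$, monotonicity gives $h(P_t)\le\gamma$ for all $t\ge T_J$. After $\lceil10/\gamma\rceil$ more steps, Lemma 2.1(4) gives $\mathcal E\le2k\gamma$. These steps are absorbed in the constant in $T(\gamma)$. ∎

### 4.2. Convergence to the lowest eigenspace

**Theorem 4.2 (Global rate).** Suppose that $\delta>0$ and $0<\alpha\le1/L$. With probability at least $1-p$, for every $\zeta\in(0,1)$,

$$
d(P_t)\le\zeta\qquad\text{whenever}\qquad t\ge T(\alpha\delta)+\frac4{\alpha\delta}\log\frac1\zeta .
$$

*Proof.* Put $\Delta=\alpha\delta$. Apply Theorem 4.1 with $\varepsilon/4$ in place of $\varepsilon$, and with $\eta=(1-\varepsilon/4)\delta$. By concavity, $\log(1+\alpha\eta)\ge(1-\varepsilon/4)\log(1+\Delta)$. So, after enlarging $C$, we have $h\le(1-\varepsilon/4)\Delta$ from time $T(\Delta)$ on. Lemma 2.1(3) then gives

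$$
\mathcal E\le2\|R\|\sqrt{\mathcal E/\Delta}+(1-\varepsilon/4)\mathcal E,
$$

and hence $\|R\|^2\ge\varepsilon^2\Delta\mathcal E/64$. By Lemma 2.1(2), we reach $\mathcal E\le\Delta/6$ within $C\varepsilon^{-2}\Delta^{-1}\log(6k/\Delta)$ further steps. These are again absorbed in $T(\Delta)$.

By Cauchy interlacing and the definition of $\mathcal E$, we have $h\le-\Delta+2\mathcal E\le-2\Delta/3$ from then on. Maximizing the upper bound in Lemma 2.1(3) over $d$ gives $\mathcal E\le3\|R\|^2/(2\Delta)$. Each further step therefore multiplies $\mathcal E$ by at most $e^{-\Delta/2}$. The claim follows from $d^2\le\mathcal E/\Delta$. ∎

The leading term cannot be improved, in its dependence on either $n$ or $p$.

**Proposition 4.3 (Sharpness).** Let $n\ge2k$, $\ \lambda_1=\dots=\lambda_k=0$ and $\lambda_{k+1}=\dots=\lambda_n=\delta$. Let $0<\alpha\delta\le1$ and $p\le\frac12$. With probability at least $p$,

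$$
d(P_t)\ge\frac12\qquad\text{for all}\qquad t\le\frac{\log(c\sqrt n/p)}{\log(1+\alpha\delta)} .
$$

*Proof.* Let $M_t=(e_1,\dots,e_k)^\top Z_t$. One step multiplies $M_t$ on the right by $I+\alpha Z_t^\top AZ_t$, and then by the inverse of the triangular QR factor. These matrices have operator norm at most $1+\alpha\delta$ and $1$. So the least singular value satisfies

$$
s_{\min}(M_t)\le(1+\alpha\delta)^ts_{\min}(M_0).
$$

Almost surely, $\operatorname{ran}P_0$ meets $\{e_1,\dots,e_{k-1}\}^\perp$ in a line, which is uniformly distributed in that space. If the unit vector $z$ spans this line, then $s_{\min}(M_0)\le|\langle z,e_k\rangle|$. This is at most $Cp/\sqrt n$ with probability at least $p$. Finally, $d(P_t)^2\ge1-s_{\min}(M_t)^2$. ∎

## 5. Conclusion and future works

We have shown that the Stiefel eigensolver keeps the transversality and the saddle connections of its gradient flow for every $\alpha<1/L$, although it does not preserve the Schubert varieties. The same cone inequality makes the escape quantitative. For fixed $k$ and $\alpha\delta$, and any fixed failure probability $p<\frac12$, the worst-case time to reach a fixed small error from a random start is

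$$
\big(\tfrac12+o(1)\big)\frac{\log n}{\log(1+\alpha\delta)}\qquad(n\to\infty),
$$

regardless of the number of saddles and the clustering of the spectrum.

Two questions remain open. The additive term $k\,\mathrm{polylog}\,\kappa$ comes from the count of non-quiet blocks in Proposition 3.2. We have not optimized its exponent, and we do not know whether the term is needed. Also, the proof of Theorem 2.4 uses $I+H\succeq0$, so it does not cover the step sizes $1/L<\alpha<2/L$, for which the PGD is still a descent method.
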